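\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jn}[1]{[\![#1]\!]}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\DeclareMathOperator{\diam}{diam}

\title{Wavenumber-Independent Thresholds for Adaptive Nonoverlapping Helmholtz Preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

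\begin{document}
\maketitle

\begin{abstract}
The nonoverlapping spectral additive Schwarz (NOSAS) preconditioners of Yu, Sarkis, Li and Zhang select local eigenfunctions by a threshold $\eta$. Their convergence theorem requires $\eta$ to be a fraction of the discrete inf-sup constant, which is of order $1/k$ at wavenumber $k$. We show that the threshold need not depend on $k$. We consider the constant-coefficient impedance problem on a convex polygon or polyhedron, Lagrange elements with $k^3h^2$ small, and shape-regular subdomains of size $H\ge1/k$ with boundedly many flat faces. The unmodified preconditioners for the real part then contract by the factor $C\eta/H$ in a locally computable interface norm, whenever this factor is below one. The constant is independent of $k$, $h$ and $H$. For the preconditioners that also approximate the imaginary part, the second threshold can be a fixed number. The order $\eta\sim H$ is sharp: on a square, for a sequence of wavenumbers and with no interior modes selected, either the preconditioner is singular or GMRES in the same norm can stagnate for $\eta/(60H)$ steps.
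\end{abstract}

\noindent\textbf{Key words.} Helmholtz equation, large wavenumber, substructuring, adaptive coarse spaces, GMRES.

\section{Introduction}

Time-harmonic waves in a homogeneous medium are described by the Helmholtz equation. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron. We are concerned with the impedance problem
\begin{equation}\label{eq:pde}
-\Delta u-k^2u=f\quad\text{in }\Omega,\qquad \partial_nu+\ii ku=g\quad\text{on }\partial\Omega .
\end{equation}
Its weak form uses the sesquilinear form $b=a+\ii J$, where
\[
a(u,v)=\int_\Omega(\nabla u\cdot\nabla\bar v-k^2u\bar v)\,dx,\qquad J(u,v)=k\int_{\partial\Omega}u\bar v\,ds .
\]

For large $k$, a finite element discretization of \eqref{eq:pde} gives a large indefinite matrix $B$. Even on fine meshes, the inf-sup constant $\gamma$ in the energy norm $\|\cdot\|_\cH$ is only of order $1/k$. A general perturbation argument therefore requires a preconditioner to reproduce $B$ with relative accuracy $1/k$.

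Shifted Laplacians \cite{EVO}, sweeping methods \cite{EY} and overlapping Schwarz methods \cite{GSZ} are common preconditioners for such systems. Two-level Schwarz methods have been analyzed with polynomial coarse spaces \cite{GS,GST}, edge multiscale spaces \cite{FGLL} and spectral coarse spaces \cite{HL,MASZ,CDFGL}. In these three spectral analyses the eigenvalue tolerance becomes stricter as $k$ grows. It decreases with $k$ in \cite{HL,MASZ}, although \cite{MASZ} also proves fast decay of the eigenvalues. The $H_k$-GenEO tolerance in \cite{CDFGL}, for the Dirichlet problem, must grow at least like $k^2$.

The closest earlier work is that of Yu, Sarkis, Li and Zhang \cite{YSLZ}, who extended the NOSAS methods of \cite{YDS} to \eqref{eq:pde}. Their preconditioners treat exactly those local modes whose eigenvalues lie outside $[1-\eta,1+\eta]$, and use a block diagonal approximation on the other modes. Their main theorem \cite[Section 4.4]{YSLZ} states that
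\begin{equation}\label{eq:old}
\|I-P_1^{-1}B\|_\cH\le\frac{2\eta}{\gamma-2\eta}\qquad\text{if }2\eta<\gamma .
\end{equation}
This gives convergence for $\eta<\gamma/4$. For the cheaper preconditioner $P_2^{-1}$ they replace the constant $2$ by $O(H/h)$.

We improve this theorem without changing the preconditioners. Suppose that $kh\le1\le kH$ and that the subdomains are shape regular with boundedly many flat faces. Theorem~\ref{thm:main} shows that both preconditioners contract, in an explicit interface norm, by the factor
\begin{equation}\label{eq:new}
C\eta\Big(1+\frac1\gamma\max\Big\{\frac1{kH},(kh)^2\Big\}\Big)
\end{equation}
whenever it is less than one. If $k^3h^2$ is small, \eqref{eq:new} is at most $C\eta/H$. The admissible threshold thus increases from order $1/k$ for $P_1^{-1}$, and order $h/(kH)$ for $P_2^{-1}$, to order $H$. In the energy norm the same rate holds with a prefactor of order $\sqrt{kH}$, for a fixed interior threshold. Theorem~\ref{thm:lower} gives an example on a square showing that $H$ is the right order for a bound that is uniform in $k$ and in the interior threshold. Unlike \eqref{eq:old}, which is algebraic, our results use the constant coefficients and the flat interfaces.

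The gain comes from the structure of the perturbation. An unselected mode has an eigenvalue near one, so its coefficient can be read from the local Neumann data. A source in such a mode acts like a jump across the interface. Convergence is therefore governed by the map from jumps to normal derivatives. The norm of this map is controlled by the number of interfaces that a wave crosses, instead of the number of wavelengths that it travels.

Our bound for this map builds on several known ideas. Christianson, Hassell and Toth \cite{CHT} bounded Neumann data of eigenfunctions on a smooth hypersurface by combining a Rellich identity with an estimate of the evanescent part; see also \cite{Tacy}. We follow this strategy. Related bounds for the free-space hypersingular operator are known on planar screens \cite{CWH} and, with a logarithmic loss, on smooth boundaries \cite{GMS}. Here we need a bound without loss for intersecting interfaces that reach an impedance boundary. We localize by commutator estimates as in \cite{GSZ,GS}, and pass to finite elements by an elliptic projection as in \cite{Wu}.

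Section~\ref{sec:not} fixes the notation. Section~\ref{sec:sub} proves the stability estimate for the substructured problem. Sections~\ref{sec:re} and \ref{sec:im} apply it to the two types of preconditioners, and Section~\ref{sec:sharp} proves the lower bound. Two estimates in $\R^d$ are proved in the Appendix.

\section{Discretization and Domain Decomposition Notation}\label{sec:not}

Let $\Omega_1,\dots,\Omega_N$ be a partition of $\Omega$ into Lipschitz polygons or polyhedra, and let $\Gamma=\bigcup_i\partial\Omega_i$. Let $V_h$ be a complex space of continuous Lagrange elements on a shape-regular simplicial mesh that has size $h$ and resolves the subdomains. Its restriction to $\Omega_i$ is $V_h(\Omega_i)$. The broken spaces are
\[
\widetilde V=\prod_iH^1(\Omega_i),\qquad \widetilde V_h=\prod_iV_h(\Omega_i),
\]
and all forms are extended to them by summing over subdomains. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and set
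\[
(u,v)_\cH=(\nabla u,\nabla v)+k^2(u,v),\qquad |v|_J^2=J(v,v).
\]

\begin{assumption}\label{ass:geo}
We have $kh\le1$ and $1/k\le H\le\diam\Omega$. There is a constant $m$ such that:
\begin{enumerate}
\item[(a)] $\|v\|_{L^2(\partial\Omega_i)}^2\le m\big(H^{-1}\|v\|_{L^2(\Omega_i)}^2+\|v\|_{L^2(\Omega_i)}\|\nabla v\|_{L^2(\Omega_i)}\big)$ for $v\in H^1(\Omega_i)$;
\item[(b)] the part of $\Gamma$ in any ball of radius $H$ is covered by $m$ hyperplanes;
\item[(c)] each $\partial\Omega_i$ consists of at most $m$ interface vertices, edges and faces.
\end{enumerate}
\end{assumption}

Conditions (a)--(c) hold, for instance, when each subdomain is a union of boundedly many simplices of a quasi-uniform coarse mesh of size $H$.

\begin{assumption}\label{ass:infsup}
The discrete inf-sup constant is positive:
\[
\gamma:=\inf_{u\in V_h\setminus\{0\}}\ \sup_{v\in V_h\setminus\{0\}}\frac{|b(u,v)|}{\|u\|_\cH\|v\|_\cH}>0 .
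\]
\end{assumption}

Both assumptions are in force throughout. Unless stated otherwise, constants $C,c>0$ depend only on $\Omega$, $m$ and the shape regularity of the mesh. For $u,v\in\widetilde V$ we have
\begin{equation}\label{eq:trace}
|a(u,v)|\le\|u\|_\cH\|v\|_\cH,\qquad k\sum_i\|v\|_{L^2(\partial\Omega_i)}^2\le2m\|v\|_\cH^2 .
\end{equation}
We define
\[
\theta=\max\{(kH)^{-1},(kh)^2\}\le1,\qquad \Theta=1+\theta/\gamma,\qquad \|v\|_\gamma^2=\gamma\|v\|_\cH^2+|v|_J^2 .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:thetagamma}
\theta^{1/2}\|v\|_\cH+|v|_J\le\Theta^{1/2}\|v\|_\gamma .
\end{equation}

\begin{lemma}\label{lem:gamma}
If $u\in V_h$ and $|b(u,v)|\le A\|v\|_\gamma$ for all $v\in V_h$, then $\|u\|_\gamma\le3A$.
\end{lemma}

\begin{proof}
First, $|u|_J^2=\Im b(u,u)\le A\|u\|_\gamma$. Let $v\in V_h$ solve $b(\phi,v)=\gamma(\phi,u)_\cH$ for all $\phi\in V_h$. Then $\|v\|_\cH\le\|u\|_\cH$ and $|v|_J^2=\Im b(v,v)\le\gamma\|u\|_\cH^2$. Hence $\gamma\|u\|_\cH^2=b(u,v)\le\sqrt2A\|u\|_\gamma$. Add the two estimates.
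\end{proof}

Let $\Pi_h:H^1(\Omega)\to V_h$ be the $\cH$-orthogonal projection.

\begin{lemma}\label{lem:proj}
Let $y\in H^1(\Omega)$ and $f\in L^2(\Omega)$ satisfy $|(y,v)_\cH-k^2(f,v)|\le A\|v\|_\cH$ for all $v\in H^1(\Omega)$. Then $e=y-\Pi_hy$ satisfies
\[
\|e\|_\cH\le Ck^2h\|f\|+A,\qquad \|e\|\le Ch\|e\|_\cH .
\]
\end{lemma}

\begin{proof}
Define $y_f$ by $(y_f,v)_\cH=k^2(f,v)$ for all $v\in H^1(\Omega)$. Then $\|y_f\|\le\|f\|$ and $\|\Delta y_f\|\le2k^2\|f\|$. The Neumann problem on a convex domain is $H^2$-regular \cite[Theorem 3.2.1.3]{Grisvard}, so $\|y_f\|_{H^2}\le Ck^2\|f\|$. Interpolation gives $\|y_f-\Pi_hy_f\|_\cH\le Ck^2h\|f\|$. The first claim follows because $\|y-y_f\|_\cH\le A$. The second follows from $k^2\|e\|^2=(y_e-\Pi_hy_e,e)_\cH$.
\end{proof}

The next lemma is a form of the preasymptotic stability result of Wu \cite{Wu}. It uses the estimate $\|u\|_\cH\le C\|f\|$ for \eqref{eq:pde} with $g=0$ on a convex domain \cite{Melenk,CF}.

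\begin{lemma}\label{lem:infsup}
There is $c_0>0$ with the following property. If Assumption~\ref{ass:geo} holds and $k^3h^2\le c_0$, then $\gamma\ge c/k$, $\theta=1/(kH)$ and $\Theta\le C/H$.
\end{lemma}

\begin{proof}
Let $u\in V_h$ with $\|u\|_\cH=1$, and let $\mu=\sup_{v\in V_h}|b(u,v)|/\|v\|_\cH$. Then $|u|_J^2\le\mu$. Let $y$ solve $b(\phi,y)=2k^2(\phi,u)$ for all $\phi\in H^1(\Omega)$. Then $\|y\|_\cH\le Ck$ and $|y|_J^2=\Im b(y,y)\le Ck$. Since $(\phi,y)_\cH=2k^2(\phi,u+y)-\ii J(\phi,y)$, Lemma~\ref{lem:proj} gives $\|e\|_\cH\le C(k^2h+k^{1/2})\le Ck^{1/2}$ for $e=y-\Pi_hy$. Also $b(u,e)=-2k^2(u,e)+\ii J(u,e)$. Therefore
\[
1=\Re b(u,u+\Pi_hy)+\Re b(u,e)\le Ck\mu+Ck^{3/2}h+C(k\mu)^{1/2}.
\]
For small $c_0$ this implies $k\mu\ge c$. The other two claims follow if also $c_0\diam\Omega\le1$.
\end{proof}

\section{A New Stability Estimate for Iterative Substructuring}\label{sec:sub}

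We first recall the substructuring of \cite{YSLZ}. Fix an interior threshold $0<\beta\le1$. On $V_h(\Omega_i)\cap H_0^1(\Omega_i)$ consider the eigenvalue problem $a(\phi,v)=\mu(\phi,v)_\cH$, and let $V_i$ be the span of the eigenfunctions with $|\mu|\ge\beta$. The remaining eigenfunctions are the selected interior modes. The interface spaces are
\[
V_0^{(i)}=V_h(\Omega_i)/V_i,\qquad \widetilde V_0=\prod_iV_0^{(i)},\qquad V_0=V_h\Big/\bigoplus_iV_i .
\]
Their coordinates are the nodal values on $\Gamma$ and the coefficients of the selected interior modes. We write $R:V_0\to\widetilde V_0$ for the inclusion, which we omit inside norms, and $v_0$ for the class of $v\in V_h$.

Each $z\in\widetilde V_0$ has a unique representative $\hat z\in\widetilde V_h$ that is $a$-orthogonal to all $V_i$. It also has a unique representative $\check z$ that is $\cH$-orthogonal to all $V_i$. Define real symmetric matrices, block diagonal over the subdomains, by
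\[
z'^*Sz=a(\hat z,\hat z'),\qquad z'^*H_0z=(\check z,\check z')_\cH,\qquad\text{and set }\ \tn z=\|\check z\|_\cH .
\]
In the definition of $S$, the function $\hat z'$ may be replaced by any representative of $z'$. The blocks of $S$ and $H_0$ are the matrices $\Re B_0^{(i)}$ and $H_0^{(i)}$ of \cite{YSLZ}, and $\hat u=R_0^Tu$ is the extension used there. Since $a(\hat z-\check z,v)=-a(\check z,v)$ for $v\in V_i$, we have
\begin{equation}\label{eq:beta}
\tn z\le\|\hat z\|_\cH\le2\beta^{-1}\tn z .
\end{equation}
We also write $J$ for the matrix of the form $J$ on $V_0$. The interface matrix $B_0=R^TSR+\ii J$ satisfies
\begin{equation}\label{eq:B0}
b(\hat u,v)=v_0^*B_0u\qquad(u\in V_0,\ v\in V_h),
\end{equation}
so it is invertible by Assumption~\ref{ass:infsup}.

\subsection{A local transmission problem}

Let $D\subset\R^d$ be a bounded convex polytope. Let $F_1,\dots,F_q$ be distinct hyperplanes with unit normals $\nu_p$, among which are those containing the faces of $D$. They cut $D$ into cells. Let $w$ belong to $H^1$ on each cell, and extend it by zero outside $D$. Let $[w]_p$ be its jump across $F_p$ in the direction $\nu_p$, and set
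\[
\jn w^2=\|w\|_{\cH,D}^2+k\sum_p\|[w]_p\|_{L^2(F_p)}^2 .
\]
Let $b_D$ be the form $b$ on $D$, with gradients taken cell by cell and the boundary integral taken over $\partial D$. The impedance problem on $D$ is uniquely solvable \cite{Melenk}. Hence there is a unique $U$ with
\begin{equation}\label{eq:trans}
U-w\in H^1(D),\qquad b_D(U,v)=0\quad\text{for all }v\in H^1(D).
\end{equation}

\begin{lemma}\label{lem:local}
For all cellwise $H^1$ functions $w$ and $w'$, the solution of \eqref{eq:trans} satisfies
\[
|b_D(U,w')|\le C\jn w\jn{w'},\qquad k\|U\|_{L^2(\partial D)}^2+\frac{\|U\|_{\cH,D}^2}{1+k\diam D}\le C\jn w^2,
\]
where $C$ depends only on $q$.
\end{lemma}

\begin{proof}
By scaling we may take $k=1$. Put $\cM=\jn w+\|U\|_{L^2(\partial D)}$.

\emph{Step 1: smoothing.} Extend $U$ by zero. Green's formula on the cells and \eqref{eq:trans} give
\[
\sigma:=-\Delta U-U=-\sum_p\partial_{\nu_p}\big([U]_p\,\delta_{F_p}\big)-\ii U\delta_{\partial D}\qquad\text{in }\R^d .
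\]
Each density has $L^2$ norm at most $\cM$, so $\|\sigma\|_{H^{-2}}\le C\cM$ by the trace theorem. Let $\Phi$ be a fundamental solution of $-\Delta-1$, multiplied by a smooth cutoff that equals one near the origin and is supported in the unit ball. Then $(-\Delta-1)\Phi=\delta-\varphi$, where $\varphi$ is smooth and supported in the unit ball. This identity and $\Phi\in L^1$ bound the Fourier transform of $\Phi$ by $C(1+|\xi|^2)^{-1}$. Thus
\[
U=u+r,\qquad u=\varphi*U,\qquad r=\Phi*\sigma,\qquad \|r\|\le C\cM .
\]

\emph{Step 2: the smooth part.} We have $-\Delta u-u=\varphi*\sigma$ and $\|\varphi*\sigma\|\le C\cM$. This equation has the form required in Lemma~\ref{lem:slab}, with $\Sigma_p$ the closed unit neighborhood of $F_p$. The functions $f_p$ come from the term $-\ii U\delta_{\partial D}$, so they occur only when $F_p$ contains a face of $D$. In that case convexity implies that $u$ vanishes on the outer boundary of $\Sigma_p$. The $H^1$ norms of $f_p$ and $g_p$ are at most $C\cM$ by Young's inequality. Lemma~\ref{lem:slab} gives
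\begin{equation}\label{eq:X}
\|\partial_\nu u\|_{L^2(|x\cdot\nu-t|\le1)}\le C\cM\qquad\text{for all unit vectors $\nu$ and all }t\in\R .
\end{equation}
If $F_p$ contains a face, Poincar\'e's inequality then gives $\|u\|_{L^2(\Sigma_p)}\le C\cM$. Next we use $u=\varphi*u+\varphi*r$ and the fact that convolution with $\varphi$ or its derivatives is bounded from $L^2(\Sigma_p)$ to $L^2(F_p)$. This yields
\[
\|\partial_{\nu_p}u\|_{L^2(F_p)}+\|u\|_{L^2(\partial D)}\le C\cM .
\]
Hence, for every cellwise $H^1$ function $y$,
\begin{equation}\label{eq:smoothflux}
|b_D(u,y)|=\Big|\int_D(\varphi*\sigma)\bar y-\sum_p\int_{F_p}\partial_{\nu_p}u\,\overline{[y]_p}+\ii\int_{\partial D}u\bar y\Big|\le C\cM\jn y .
\end{equation}

\emph{Step 3: the remainder.} The form $b^+=b_D+2(\cdot,\cdot)$ satisfies $|b^+(y,y')|\le\jn y\jn{y'}$. On $H^1(D)$ it satisfies $|b^+(v,v)|\ge\jn v^2/\sqrt2$. By the Lax--Milgram lemma there is $y\in w'+H^1(D)$ with $\jn y\le3\jn{w'}$ and $b^+(v,y)=0$ for all $v\in H^1(D)$. Since $r-w\in H^1(D)$,
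\[
b_D(U,w')=b_D(U,y)=b_D(u,y)+b^+(w,y)-2(r,y).
\]
With \eqref{eq:smoothflux} we obtain $|b_D(U,w')|\le C\cM\jn{w'}$.

\emph{Step 4: closing the estimate.} By \eqref{eq:trans}, $b_D(U,U)=b_D(U,w)$. The imaginary part gives $\|U\|_{L^2(\partial D)}^2\le C\cM\jn w$, and so $\cM\le C\jn w$. Summing \eqref{eq:X} over slabs in the coordinate directions gives $\|\nabla u\|^2\le C(1+\diam D)\cM^2$. The same bound holds for $\|u\|^2=\|\nabla u\|^2-(\varphi*\sigma,u)$, and hence for $\|U\|^2$. Finally, $\|U\|_{\cH,D}^2=\Re b_D(U,w)+2\|U\|^2$.
\end{proof}

\subsection{The global interface problem}

We now combine the local solutions into a finite element function that has prescribed jumps and a small residual.

\begin{lemma}\label{lem:lift}
For each $w\in\widetilde V_h$ there is $W\in w+V_h$ such that, for all $v\in V_h$ and $w'\in\widetilde V_h$,
\begin{align}
\theta^{1/2}\|W\|_\cH+|W|_J&\le C\|w\|_\cH,\label{eq:L1}\\
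|a(W,v)|&\le C\|w\|_\cH\big(\theta^{1/2}\|v\|_\cH+|v|_J\big),\label{eq:L2}\\
|a(W,w')|&\le C\|w\|_\cH\|w'\|_\cH.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
Set $\ell=1/(k\theta)$, so that $1/k\le\ell\le H$. For $n\in\mathbb Z^d$ let $Q_n=\ell(n+(-1,1)^d)$ and $Q_n^*=\ell(n+(-2,2)^d)$. Keep the indices for which $Q_n$ meets $\Omega$. Let $\{\chi_n\}$ be a partition of unity on $\Omega$ with $\chi_n$ supported in $\overline{Q_n}$. Let $\psi_n$ be compactly supported in $Q_n^*$ and equal to one on $Q_n$. We choose these functions with values in $[0,1]$ and gradients bounded by $C/\ell$.

The set $D_n=\Omega\cap Q_n^*$ is a convex polytope. By Assumption~\ref{ass:geo}(b), its faces and $\Gamma\cap D_n$ are covered by boundedly many hyperplanes. By \eqref{eq:trace} and finite overlap,
\[
\sum_n\big(\jn{\chi_nv}^2+\jn{\psi_nv}^2\big)\le C\|v\|_\cH^2\qquad(v\in\widetilde V).
\]
Let $U_n$ solve \eqref{eq:trans} on $D_n$ with data $\chi_nw$, and put $W_c=\sum_n\psi_nU_n$. Then $W_c-w=\sum_n\psi_n(U_n-\chi_nw)\in H^1(\Omega)$. Lemma~\ref{lem:local} gives $\sum_n\|U_n\|_{\cH,D_n}^2\le C\theta^{-1}\|w\|_\cH^2$ and shows that $W_c$ satisfies \eqref{eq:L1}. For $v\in\widetilde V$,
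\[
b(W_c,v)=\sum_nb_{D_n}(U_n,\psi_nv)+\sum_n\int_{D_n}\nabla\psi_n\cdot(U_n\nabla\bar v-\bar v\nabla U_n).
\]
The second sum is at most $C(k\ell)^{-1}\theta^{-1/2}\|w\|_\cH\|v\|_\cH=C\theta^{1/2}\|w\|_\cH\|v\|_\cH$. The first sum vanishes if $v\in H^1(\Omega)$. In general it is at most $C\|w\|_\cH\|v\|_\cH$, by Lemma~\ref{lem:local}. Since $a=b-\ii J$, the function $W_c$ satisfies \eqref{eq:L2} for all $v\in H^1(\Omega)$ and \eqref{eq:L3} for all $w'\in\widetilde V$.

Let $y=W_c-w$, $e=y-\Pi_hy$ and $W=W_c-e\in w+V_h$. We have
\[
(y,v)_\cH=2k^2(W_c,v)+a(W_c,v)-(w,v)_\cH .
\]
Lemma~\ref{lem:proj} and $kh\le\theta^{1/2}$ give $\|e\|_\cH\le C(kh\,\theta^{-1/2}+1)\|w\|_\cH\le C\|w\|_\cH$. Thus $W$ satisfies \eqref{eq:L1} and \eqref{eq:L3}. For $v\in V_h$ we have $|a(e,v)|=2k^2|(e,v)|\le Ckh\|e\|_\cH\|v\|_\cH$, which gives \eqref{eq:L2}.
\end{proof}

Define $G=B_0^{-1}R^TS:\widetilde V_0\to V_0$. The vector $RGz-z$ describes the discrete solution whose jumps are those of $-z$, and $S(RGz-z)$ is its Neumann data.

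\begin{theorem}\label{thm:stab}
For all $z,z'\in\widetilde V_0$,
\[
|z'^*S(RGz-z)|\le C\Theta\tn z\,\tn{z'},\qquad \theta^{1/2}\tn{Gz}\le C\Theta\tn z,\qquad |Gz|_J\le C\Theta^{1/2}\tn z .
\]
The constant does not depend on $\beta$.
\end{theorem}

\begin{proof}
Normalize $\tn z=\tn{z'}=1$ and let $u=Gz$. Let $W$ and $W'$ be given by Lemma~\ref{lem:lift} for $w=\check z$ and $w'=\check z'$. By \eqref{eq:B0}, $b(\hat u,v)=a(\hat z,v)$ for all $v\in V_h$. The function $y=\hat u-\hat z+W$ belongs to $V_h$. Since $\hat z=w$ on each $\partial\Omega_i$,
\[
b(y,v)=a(W,v)+\ii J(W-w,v)\qquad(v\in V_h).
\]
By \eqref{eq:L1}, \eqref{eq:L2}, \eqref{eq:thetagamma} and Lemma~\ref{lem:gamma}, we have $\|y\|_\gamma\le C\Theta^{1/2}$. The function $y-W+w$ represents $u$, so the last two estimates follow from \eqref{eq:L1} and \eqref{eq:thetagamma}.

For $v\in V_h$ we have $a(y-W,v)=a(\hat u-\hat z,v)=-\ii J(\hat u,v)$. Taking $v=w'-W'$ gives
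\[
z'^*S(Ru-z)=a(y-W,w')=a(y,W')-a(W,W')-\ii J(\hat u,w'-W').
\]
The form $a$ is Hermitian, so \eqref{eq:L2} for $W'$ and \eqref{eq:thetagamma} bound the first term by $C\Theta$. The second term equals $a(W,w')+a(W,W'-w')$, which is at most $C$ by \eqref{eq:L1}--\eqref{eq:L3}. The third term is at most $C\Theta^{1/2}$.
\end{proof}

\section{NOSAS Preconditioners for $\Re B_0$}\label{sec:re}

\subsection{Preconditioners $P_1^{-1}$ and $P_2^{-1}$}

We write the two preconditioners of \cite{YSLZ} in a common form. Let $C_0$ be the block diagonal part of $H_0$. In each subdomain it has one block for each vertex, edge and face, and one for the selected interior modes. By Assumption~\ref{ass:geo}(c) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:HC}
H_0\le(m+1)C_0 .
\end{equation}
Let $M=H_0$ for $P_1^{-1}$ and $M=C_0$ for $P_2^{-1}$, and fix $0<\eta\le1/2$. Let $Z\subset\widetilde V_0$ be spanned by the eigenvectors of
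\[
S\xi=\lambda M\xi\qquad\text{with }|\lambda-1|\le\eta .
\]
For $P_2^{-1}$ put $Y=Z$. For $P_1^{-1}$, let $Y\subset Z$ be spanned by the eigenvectors with $|\lambda-1|\le\eta$ of the pair $(C_0,H_0)$ restricted to $Z$. All these problems decouple over the subdomains, and $Y$ is the space of unselected modes. With the $M$-orthogonal projections $\Pi_Z$ and $\Pi_Y$, define
\[
E=\Pi_Y^T(C_0-S)\Pi_Y,\qquad B_P=B_0+R^TER .
\]
The preconditioner $P^{-1}$ is the sum of $R_0^TB_P^{-1}R_0$ and the exact solvers on the spaces $V_i$. The algorithm of \cite{YSLZ} applies GMRES to $B_P^{-1}B_0$ on $V_0$.

We measure errors in the norm $\|\cdot\|_\star$ given by
\[
|z|_Z^2=(\Pi_Zz)^*S\,\Pi_Zz,\qquad \|u\|_\star^2=|u|_Z^2+\theta\tn u^2\qquad(z\in\widetilde V_0,\ u\in V_0).
\]
It is a sum of subdomain contributions, which come from the local eigenvalue problems. Since $\Pi_Z^TS=S\Pi_Z$ and $S$ is positive definite on $Z$,
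\begin{equation}\label{eq:dual}
|z|_Z=\sup_{\zeta\in Z\setminus\{0\}}\frac{|\zeta^*Sz|}{|\zeta|_Z},\qquad\text{and}\qquad \tn\zeta\le C|\zeta|_Z\quad(\zeta\in Z).
\end{equation}
The second estimate uses $S\ge M/2$ on $Z$ and \eqref{eq:HC}.

\begin{lemma}\label{lem:K}
There is a linear map $\cD:\widetilde V_0\to Z$ with $E=S\cD$ and $|\cD z|_Z\le4\eta|z|_Z$. Moreover,
\begin{equation}\label{eq:Gstar}
\|Gz\|_\star\le|z|_Z+C\Theta\tn z\qquad(z\in\widetilde V_0),
\end{equation}
and $K:=B_0^{-1}B_P-I=G\cD R$ satisfies $\|Ku\|_\star\le C_1\eta\Theta|u|_Z$ with a constant $C_1\ge1$.
\end{lemma}

\begin{proof}
On $Y$, both $C_0$ and $S$ lie between $(1-\eta)M$ and $(1+\eta)M$. Hence
\begin{equation}\label{eq:E}
|z'^*Ez|\le2\eta\|\Pi_Yz\|_M\|\Pi_Yz'\|_M\le\frac{2\eta}{1-\eta}|z|_Z|z'|_Z .
\end{equation}
Define $\cD z\in Z$ by $\zeta^*S\cD z=\zeta^*Ez$ for all $\zeta\in Z$. Both sides depend only on $\Pi_Z\zeta$, so the identity holds for all $\zeta\in\widetilde V_0$. The bound for $\cD$ follows from \eqref{eq:E}. Theorem~\ref{thm:stab} and \eqref{eq:dual} give $|RGz-z|_Z\le C\Theta\tn z$, and then \eqref{eq:Gstar}. Finally, apply \eqref{eq:Gstar} to $z=\cD Ru\in Z$.
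\end{proof}

\subsection{Well-posedness and convergence for thresholds of order $H$}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:geo} and \ref{ass:infsup} hold, let $P$ be $P_1$ or $P_2$, and suppose that
\[
\rho:=2C_1\eta\Big(1+\frac1\gamma\max\Big\{\frac1{kH},(kh)^2\Big\}\Big)<1 .
\]
Then $B_P$ is invertible and
\begin{equation}\label{eq:main}
\|I-B_P^{-1}B_0\|_\star\le\rho .
\end{equation}
For every $n\ge1$ we also have
\begin{equation}\label{eq:mainH}
\|(I-P^{-1}B)^n\|_\cH\le C\beta^{-2}\theta^{-1/2}\rho^n,\qquad \|(I-P_1^{-1}B)^n\|_\cH\le C\,\frac\eta\gamma\,\rho^{n-1}.
\end{equation}
The constants are independent of $k$, $h$, $H$, $\gamma$, $\beta$, $\eta$ and $n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:K}, $\|K\|_\star\le\rho/2<1/2$. Thus $B_P=B_0(I+K)$ is invertible, and $T:=I-B_P^{-1}B_0=K(I+K)^{-1}$ satisfies \eqref{eq:main}.

Write $v\in V_h$ as $v=R_0^Tv_0+\sum_iv_i$ with $v_i\in V_i$. The local solvers reproduce the $v_i$, and $R_0Bv=B_0v_0$. Therefore
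\[
(I-P^{-1}B)^nv=R_0^TT^nv_0 .
\]
Since $\zeta^*Sz=a(\hat z,\check\zeta)$, the estimates \eqref{eq:dual} and \eqref{eq:beta} give $\|v_0\|_\star\le C\beta^{-1}\tn{v_0}\le C\beta^{-1}\|v\|_\cH$. By \eqref{eq:beta}, also $\|R_0^Tu\|_\cH\le2\beta^{-1}\theta^{-1/2}\|u\|_\star$. This proves the first bound in \eqref{eq:mainH}.

For $P_1$ we have $M=H_0$, so $\|v_0\|_\star\le C\|v\|_\cH$ with no dependence on $\beta$. Assumption~\ref{ass:infsup}, \eqref{eq:B0} and \eqref{eq:E} then give $\|R_0^TKu\|_\cH\le C\eta\gamma^{-1}|u|_Z$. Taking $u=(I+K)^{-1}T^{n-1}v_0$ proves the second bound.
\end{proof}

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:geo} hold and let $k^3h^2\le c_0$. There is a constant $C_2$ such that, for $P\in\{P_1,P_2\}$ and every $\eta<H/C_2$, the matrix $B_P$ is invertible and GMRES for $B_P^{-1}B_0$ in the inner product of $\|\cdot\|_\star$ has residuals
\[
\|r_n\|_\star\le(C_2\eta/H)^n\|r_0\|_\star .
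\]
In addition, $\|(I-P^{-1}B)^n\|_\cH\le C\beta^{-2}\sqrt{kH}\,(C_2\eta/H)^n$ for $n\ge1$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:infsup}, and use the residual polynomial $(1-x)^n$.
\end{proof}

\begin{remark}
Since $\Theta\le C/\gamma$, the hypothesis of Theorem~\ref{thm:main} is, up to a constant, never stronger than $\eta<\gamma/4$. For $P_1^{-1}$ the gain in Corollary~\ref{cor:main} is a factor $kH$, so there is none when $kH\sim1$. For $P_2^{-1}$ the additional loss $H/h$ is removed in every case. For fixed $\beta$, the prefactor $\sqrt{kH}$ costs $O(1+\log kH)$ iterations. A single step already contracts in the energy norm when $\eta\le c\beta^2\sqrt{H/k}$.
\end{remark}

\section{NOSAS Preconditioners for $\Re B_0$ and $\Im B_0$}\label{sec:im}

The preconditioners $P_3^{-1}$ and $P_4^{-1}$ of \cite{YSLZ} treat the real part as $P_1^{-1}$ and $P_2^{-1}$ do. They also apply the same construction, with a threshold $\eta_{Im}$, to the nodes on $\partial\Omega_i\cap\partial\Omega$. There $S$ is replaced by the local matrix of $J$, and $C_0$ by its diagonal or block diagonal part $C_{\rm Diag}$. For $P_3^{-1}$, the role of $H_0$ is played by a scaled Schur complement, of which we use only that it is positive definite. The result is
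\[
B_P=B_0+R^TER+\ii E_{Im},\qquad J':=\Im B_P=J+E_{Im}.
\]

For $P_3^{-1}$, the proof of \eqref{eq:E} gives $|v^*E_{Im}u|\le\frac{2\eta_{Im}}{1-\eta_{Im}}|u|_J|v|_J$. For $P_4^{-1}$, the local matrix of $J'$ equals $C_{\rm Diag}$ on the unselected modes and $J$ on the selected ones. Writing $|u|_{J'}^2=u^*J'u$, we obtain in both cases
\begin{equation}\label{eq:sigma}
|v^*E_{Im}u|\le\sigma|u|_{J'}|v|_{J'},\qquad
\sigma=\begin{cases}2\eta_{Im}/(1-3\eta_{Im})&\text{for }P_3^{-1}\text{ with }\eta_{Im}<1/5,\\ \eta_{Im}&\text{for }P_4^{-1}\text{ with }\eta_{Im}<1.\end{cases}
\end{equation}
In particular $\sigma<1$ and $0\le J'\le J/(1-\sigma)$.

\begin{theorem}\label{thm:im}
Let Assumptions~\ref{ass:geo} and \ref{ass:infsup} hold. Let $P$ be $P_3$ or $P_4$ with $\eta_{Im}$ as in \eqref{eq:sigma}, and let $\sigma<\rho<1$. There is $c>0$, depending additionally on $\sigma$ and $\rho$, such that $\eta\Theta\le c$ implies that $B_P$ is invertible and
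\[
\|I-B_P^{-1}B_0\|_\sharp\le\rho,\qquad\text{where }\|u\|_\sharp^2=\eta\|u\|_\star^2+|u|_{J'}^2 .
\]
\end{theorem}

\begin{proof}
Suppose first that $B_0x=f$ with $|v^*f|\le|v|_J$ for all $v\in V_0$. Lemma~\ref{lem:gamma} gives $\|\hat x\|_\gamma\le3$. Since $B_0^T=B_0$, Theorem~\ref{thm:stab} gives $|\zeta^TSRx|=|(G\zeta)^Tf|\le C\Theta^{1/2}|\zeta|_Z$ for $\zeta\in Z$. The space $Z$ is closed under conjugation, so $\|x\|_\star\le C\Theta^{1/2}$.

Now let $\delta=\eta\Theta\le1/2$, and let $u,e\in V_0$ satisfy $B_Pe=(B_P-B_0)u$. Then $e=(K+\ii B_0^{-1}E_{Im})(u-e)$, with $K=G\cD R$ as before. Lemma~\ref{lem:K}, \eqref{eq:sigma} and the first paragraph give
\[
\eta^{1/2}\|e\|_\star\le C_\sigma\delta^{1/2}(\|u\|_\sharp+\|e\|_\sharp).
\]
The imaginary part of $e^*B_Pe=e^*(B_P-B_0)u$ gives $|e|_{J'}^2\le4\eta\|u\|_\star\|e\|_\star+\sigma|u|_{J'}|e|_{J'}$. Together these yield
\[
\|e\|_\sharp^2\le4C_\sigma\delta^{1/2}(\|u\|_\sharp+\|e\|_\sharp)^2+\sigma\|u\|_\sharp\|e\|_\sharp .
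\]
If $\|e\|_\sharp>\rho\|u\|_\sharp$, then $1-\sigma/\rho\le4C_\sigma\delta^{1/2}(1+1/\rho)^2$, which is false for small $\delta$. Hence $\|e\|_\sharp\le\rho\|u\|_\sharp$. The case $u=0$ proves invertibility, and the general case proves the bound.
\end{proof}

When $k^3h^2\le c_0$, the hypothesis again reduces to $\eta\le cH$. For $P_4^{-1}$ the theorem allows the value $\eta_{Im}=0.9$ used in the experiments of \cite{YSLZ}.

\section{Sharpness of the Threshold}\label{sec:sharp}

We now show that the number of iterations can grow linearly in $\eta/H$ on a partition into squares.

\begin{theorem}\label{thm:lower}
Let $\Omega=(0,1)^2$ be divided into squares of side $H=1/N_H$, let $60H\le\eta\le1/2$, and let $P$ be $P_1$ or $P_2$. There is a sequence $k\to\infty$, with uniform linear finite element meshes of size $h\simeq k^{-3}$ and values $\beta>0$ that select no interior modes, for which the following holds. For each $k$, either $B_P$ is singular, or there is $r\in V_0\setminus\{0\}$ such that
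\[
\|p(B_P^{-1}B_0)r\|_\star\ge\tfrac23\|r\|_\star
\]
for every polynomial $p$ with $p(0)=1$ and $\deg p\le\eta/(60H)$.
\end{theorem}

For integers $\kappa\to\infty$ we take $k=(\omega+2\pi\kappa)/H$ and mesh spacing $H/\kappa^3$. The number $\omega\in(\pi/2,\pi)$ is fixed so that
\[
\lambda:=\cot(\omega/2)\in(1-\eta,1-\eta/2).
\]
After excluding countably many $\omega$, no $k^2$ in the sequence is a discrete Dirichlet eigenvalue of a subdomain. We can then choose $\beta$ so small that no interior modes are selected. We first solve a one-dimensional model and then transfer it to the square by means of beams.

\subsection{A one-dimensional model}

For $y''+k^2y=0$ on $(0,H)$ with end values $\alpha\in\mathbb C^2$, the outward derivatives are $k\sS\alpha$, where
\[
\sS\alpha=\lambda\alpha^--\lambda^{-1}\alpha^+,\qquad \alpha^-=\tfrac12(\alpha_0-\alpha_1)(1,-1),\qquad \alpha^+=\alpha-\alpha^- .
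\]
For finitely supported sequences let $(\sX\sv)_j=(\sv_{j-1}+\sv_{j+1})/2$ and $(\partial\sv)_j=\sv_{j+1}-\sv_j$. Assembling $\sS$ over consecutive cells, and then doing so with the eigenvalue $\lambda$ replaced by $1$, gives
\[
\sB=\lambda(1-\sX)-\lambda^{-1}(1+\sX),\qquad \sB_P=\sB+(1-\lambda)(1-\sX).
\]

\begin{lemma}\label{lem:lattice}
Let $n=\lfloor\eta N_H/60\rfloor$. There are linearly independent sequences $\sr^0,\dots,\sr^n$, supported in $\{2,\dots,N_H-2\}$, such that $\sB_P\sr^{l+1}=\sB\sr^l$ and
\[
\Big\|\partial\Big(\sr^0+\sum_{l=1}^nc_l\sr^l\Big)\Big\|_{\ell^2}^2\ge\tfrac12\|\partial\sr^0\|_{\ell^2}^2\qquad\text{for all }c_l\in\mathbb C .
\]
\end{lemma}

\begin{proof}
The operators $\sB$ and $\sB_P$ are nonzero multiples of $\sX-x_0$ and $\sX-x_1$, where
\[
x_0=\frac{\lambda^2-1}{\lambda^2+1}=\cos\omega,\qquad x_1=\frac{\lambda-1}{\lambda+1},\qquad x_1-x_0=\frac{2\lambda(1-\lambda)}{(1+\lambda)(1+\lambda^2)}\ge\frac\eta4 .
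\]
Choose an even integer $q$ with $4\pi/\eta\le q\le14/\eta$, and set $s=(x_1-x_0)/\sin(\pi/(2q))\ge2$. With the Chebyshev polynomial $T_q$, let $g(x)=T_q((x-x_0)/s)$. Then $|g|\le1$ on $[-1,1]$, $|g(x_0)|=1$ and $g(x_1)=0$.

Let $\mathcal I=\{nq+2,\dots,N_H-nq-2\}$. Since $N_H\ge120$, we have $|\mathcal I|\ge N_H/2$. Put $\phi_j=e^{\ii j\omega}$ on $\mathcal I$ and $\phi_j=0$ elsewhere. Define
\[
\sr^l=\sB^l\sB_P^{-l}g(\sX)^n\phi\qquad(0\le l\le n).
\]
Because $g(x_1)=0$, the operator applied to $\phi$ is a polynomial in $\sX$ of degree $nq$. This gives the support property and the recurrence. The Fourier transform shows that the $\sr^l$ are independent, since $x_0\ne x_1$.

The functional $\sv\mapsto\sum_j\sv_je^{-\ii j\omega}$ vanishes on the range of $\sB$, and hence on $\sr^l$ for $l\ge1$. On $\sr^0$ it has modulus $|\mathcal I|$. For $\sv=\sr^0+\sum c_l\sr^l$, the sequence $\partial\sv$ has at most $N_H$ nonzero entries. The Cauchy--Schwarz inequality therefore gives
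\[
\|\partial\sv\|_{\ell^2}^2\ge|e^{\ii\omega}-1|^2|\mathcal I|^2/N_H .
\]
On the other hand, $\|\partial\sr^0\|_{\ell^2}^2\le\|\partial\phi\|_{\ell^2}^2\le|e^{\ii\omega}-1|^2|\mathcal I|$, because $|e^{\ii\omega}-1|^2\ge2$.
\end{proof}

\subsection{Transfer to the finite element problem}

In this subsection, constants may depend on all the fixed data, including $H$ and $\eta$. The symbol $\widetilde O$ also hides powers of $\log k$. We write $z\approx z'$ when $\tn{z-z'}=\widetilde O(k^{-1/2})$. We use the standard two-dimensional estimate
\begin{equation}\label{eq:log}
C_0\le C(1+\log(H/h))^2H_0 .
\end{equation}
It follows by interpolating the product of $\check z$ with the vertex and edge cutoff functions and applying the discrete Sobolev inequality \cite[Section 4.6]{TW}. Thus the norms of $C_0$ and $H_0$ agree up to factors $\widetilde O(1)$.

Consider the row of subdomains $\Omega_j=(jH,(j+1)H)\times(H,2H)$, $1\le j\le N_H-2$. Fix a real $\chi\in C_c^\infty(H,2H)$ with $\|\chi\|_{L^2}=1$. On $\Omega_j$, let $\phi_\alpha$ be the nodal interpolant of $k^{-1/2}y(x_1)\chi(x_2)$, where $y''+k^2y=0$ and $y$ has end values $\alpha$. Let $t_\alpha\in V_0^{(j)}$ be its trace, and set
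\[
f_\alpha(v)=k^{1/2}\int\chi(x_2)\big(\alpha_0\bar v(jH,x_2)+\alpha_1\bar v((j+1)H,x_2)\big)\,dx_2 .
\]
The interpolation error has $\cH$-norm $O(hk^{3/2})=O(k^{-3/2})$. Green's formula therefore gives
\begin{equation}\label{eq:beam}
a(\phi_\alpha,v)=f_{\sS\alpha}(v)+O(k^{-3/2})\|v\|_\cH\qquad(v\in V_h(\Omega_j)).
\end{equation}

\begin{lemma}\label{lem:beam}
For fixed $\alpha$ we have $\tn{t_\alpha}=O(1)$, $|t_\alpha|_Z^2\to\lambda|\alpha^-|^2$ and $\cD t_\alpha\approx\frac{1-\lambda}\lambda t_{\alpha^-}$.
\end{lemma}

\begin{proof}
Repeat the derivation of \eqref{eq:beam} with $y''=k^2y$ and with $(\cdot,\cdot)_\cH$ in place of $a$. The trace is again $t_\alpha$, and the outward derivatives of $y$ are $k\alpha$ up to exponentially small terms. Testing with $\check\zeta$ gives
\begin{equation}\label{eq:Mt}
\zeta^*H_0t_\alpha=f_\alpha(\zeta)+\widetilde O(k^{-3/2})\tn\zeta,\qquad \zeta^*C_0t_\alpha=f_\alpha(\zeta)+\widetilde O(k^{-3/2})\tn\zeta .
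\end{equation}
The second formula is the first one applied to the left and right edges separately; note that $\chi$ vanishes near the vertices. In particular, $t_\alpha^*H_0t_\alpha$ and $t_\alpha^*C_0t_\alpha$ tend to $|\alpha|^2$.

Let $\Lambda=M^{-1}S$, which is $M$-self-adjoint. For $v\in V_h(\Omega_j)$ with trace $v_0$ we have $a(\hat\zeta,v)=v_0^*M\Lambda\zeta$. Lemma~\ref{lem:infsup} for the impedance problem on the square $\Omega_j$, together with \eqref{eq:trace} and \eqref{eq:log}, gives
\[
\|\hat\zeta\|_\cH\le\widetilde O(k)\,\|(1+|\Lambda|)\zeta\|_M .
\]
Suppose that $\sS\alpha=\mu\alpha$. Since $\zeta^*St_\alpha=a(\phi_\alpha,\hat\zeta)$, the formulas \eqref{eq:beam} and \eqref{eq:Mt} yield
\[
|\zeta^*M(\Lambda-\mu)t_\alpha|\le\widetilde O(k^{-1/2})\|(1+|\Lambda|)\zeta\|_M\qquad\text{for all }\zeta .
\]
Thus $(1+|\Lambda|)^{-1}(\Lambda-\mu)t_\alpha\approx0$. The value $\mu=-1/\lambda$ lies outside $[1-\eta,1+\eta]$, and $\mu=\lambda$ lies in its interior. The spectral theorem now gives, for general $\alpha$ and $\tau=\Pi_Zt_{\alpha^-}$,
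\[
\Pi_Zt_{\alpha^+}\approx0,\qquad \tau\approx t_{\alpha^-},\qquad \Lambda\tau\approx\lambda\tau .
\]
This proves the limit of $|t_\alpha|_Z^2$. With Lemma~\ref{lem:K} it also gives $\cD t_{\alpha^+}\approx0$.

By \eqref{eq:Mt} and \eqref{eq:log}, $\zeta^*(C_0-M)\tau=\widetilde O(k^{-1/2})\tn\zeta$. For $P_1$, the eigenvalues removed in passing from $Z$ to $Y$ are at distance more than $\eta$ from $1$, so $\Pi_Y\tau\approx\tau$. For $P_2$ we have $\Pi_Y\tau=\tau$. For $\zeta\in Z$, the following four quantities therefore agree up to $\widetilde O(k^{-1/2})|\zeta|_Z$:
\[
\zeta^*Et_{\alpha^-},\qquad (\Pi_Y\zeta)^*(C_0-S)\tau,\qquad (1-\lambda)\,\zeta^*M\Pi_Y\tau,\qquad \tfrac{1-\lambda}\lambda\,\zeta^*S\tau .
\]
By the definition of $\cD$ and \eqref{eq:dual}, $\cD t_{\alpha^-}\approx\frac{1-\lambda}\lambda\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sv$ be supported in $\{2,\dots,N_H-2\}$. Define $\iota\sv\in V_0$ to be $t_{(\sv_j,\sv_{j+1})}$ on $\partial\Omega_j$ and zero on the rest of $\Gamma$. Since $\theta\to0$, Lemma~\ref{lem:beam} gives
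\begin{equation}\label{eq:limitnorm}
\|\iota\sv\|_\star^2\to\tfrac\lambda2\|\partial\sv\|_{\ell^2}^2 .
\end{equation}
Take $\sv=\sr^{l+1}$ and $\su=\sr^l-\sr^{l+1}$, so that $\sB\su=(1-\lambda)(1-\sX)\sv$. We claim that $\|K\iota\sv-\iota\su\|_\star\to0$.

Let $\alpha^{(j)}=\frac{1-\lambda}\lambda(\sv_j,\sv_{j+1})^-$. Let $z\in\widetilde V_0$ have the component $t_{\alpha^{(j)}}$ on $\Omega_j$ and vanish on the other subdomains. Then $\cD R\iota\sv\approx z$ by Lemma~\ref{lem:beam}. As $\Theta=O(1)$, the estimates \eqref{eq:Gstar} and \eqref{eq:log} give $\|K\iota\sv-Gz\|_\star\to0$.

Let $\Psi\in\widetilde V_h$ equal $\phi_{(\su_j,\su_{j+1})-\alpha^{(j)}}$ on $\Omega_j$ and zero elsewhere. The vectors $\sS\big((\su_j,\su_{j+1})-\alpha^{(j)}\big)$ assemble to $\sB\su-(1-\lambda)(1-\sX)\sv=0$. Hence \eqref{eq:beam} gives $b(\Psi,v)=O(k^{-3/2})\|v\|_\cH$ for $v\in V_h$. The function $e=R_0^TGz-\hat z-\Psi$ has the continuous trace $Gz-\iota\su$, so it belongs to $V_h$. Since $z$ vanishes on $\partial\Omega$, we have $b(e,v)=-b(\Psi,v)$ for $v\in V_h$. Lemma~\ref{lem:infsup} gives $\|e\|_\cH=O(k^{-1/2})$. Thus $Gz\approx\iota\su$, and the claim follows from \eqref{eq:log}.

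Set $r=(I+K)^n\iota\sr^n$. By Lemma~\ref{lem:K}, $\|K\|_\star$ is bounded uniformly in $k$. The claim and induction give
\[
\|(I+K)^{n-l}\iota\sr^n-\iota\sr^l\|_\star\to0\qquad(0\le l\le n).
\]
If $B_P$ is invertible, then $(I+K)^{n-l}\iota\sr^n=(B_P^{-1}B_0)^lr$. By \eqref{eq:limitnorm}, the Gram matrix of these vectors converges to $\lambda/2$ times the Gram matrix of the $\partial\sr^l$, which is positive definite. The minimal relative residual is a continuous function of a positive definite Gram matrix. By Lemma~\ref{lem:lattice}, its limit is at least $1/\sqrt2>2/3$. Discarding finitely many $k$ completes the proof.
\end{proof}

\section{Conclusion}

We have analyzed the NOSAS preconditioners for the constant-coefficient impedance problem on convex polytopes. Under Assumption~\ref{ass:geo} and with $k^3h^2$ small, the results are as follows.
\begin{enumerate}
\item A threshold $\eta\le cH$ gives an invertible preconditioner and a GMRES rate, in an explicit interface norm, that is independent of $k$, $h$ and $\beta$.
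\item The cheaper preconditioners $P_2^{-1}$ and $P_4^{-1}$ need no additional factor $h/H$, and the threshold for the imaginary part can be fixed.
\item For $P_1^{-1}$ and $P_2^{-1}$ in this norm, a bound on the number of iterations that is uniform in $k$ and $\beta$ requires $\eta=O(H)$.
\end{enumerate}
We have not estimated the number of selected eigenfunctions, and the analysis does not cover heterogeneous coefficients or ragged interfaces. The lower bound uses small $\beta$. Whether selecting many interior modes permits a larger threshold remains open.

\section{Appendix}

We use Carleson's embedding theorem \cite[Theorem II.3.9]{Garnett}, combined with the Paley--Wiener theorem, in the following form. Let $\mu$ be a positive measure on the half-plane $\Re z>0$ such that $\mu(\{\Re z<r,\ |\Im z-y|<r/2\})\le Ar$ for all $r>0$ and $y\in\R$. Then
\begin{equation}\label{eq:carleson}
\int\Big|\int_0^\infty e^{-z\tau}g(\tau)\,d\tau\Big|^2d\mu(z)\le CA\|g\|_{L^2(0,\infty)}^2 .
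\end{equation}
All constants in this section are absolute. We write $x=(t,x')$ and denote by $\mathcal Ff(t,\xi)$ the unitary Fourier transform in $x'$. For $|\xi|>1$ we put $s=\sqrt{|\xi|^2-1}$.

\begin{lemma}\label{lem:evan}
Let $f\in C_c^\infty(\R^d)$ be supported in a slab of width $2$, of any orientation. For every $t_0\in\R$,
\[
\int_{|\xi|>1}\Big|\int_\R e^{-s|t-t_0|}\mathcal Ff(t,\xi)\,dt\Big|^2d\xi\le C\|f\|^2 .
\]
\end{lemma}

\begin{proof}
We may take $t_0=0$. If $d=3$, rotate $x'$ so that the slab is invariant in $x_2$, and fix $\xi_2$. It then suffices to treat $d=2$, with $s=\sqrt{\xi^2-\kappa}$ on the set $\xi^2>\kappa$, uniformly in $\kappa\in\R$. This set consists of the half-lines $\pm\xi=\sqrt{\max(\kappa,0)}+\zeta$, $\zeta>0$. On each of them $s\ge\zeta$.

The support lies in a strip, which is a union of parallel lines $L$. By the Cauchy--Schwarz inequality across the strip, it is enough to prove on each half-line that
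\[
\int_0^\infty\Big|\int_Le^{-s|t|-\ii\xi x_1}f\,d\tau\Big|^2d\zeta\le C\|f\|_{L^2(L)}^2 ,
\]
where $\tau$ is arc length. If $t$ is constant on $L$, this follows from Plancherel's theorem. Otherwise split $L$ at $t=0$ into two rays of the form $(|t|,x_1)=(p\tau,x_*+q\tau)$, with $p>0$ and $p^2+q^2=1$. Up to a factor of modulus one, the integral over a ray is the Laplace transform of $f$ at $z=ps+\ii q\xi$.

Let $\mu$ be the image of $d\zeta$ under this map. If $\Re z<r$, then $\zeta<r/p$. If $|\Im z-y|<r/2$ and $q\ne0$, then $\zeta$ lies in an interval of length $r/|q|$. Hence \eqref{eq:carleson} applies with $A=1/\max(p,|q|)\le\sqrt2$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $\Sigma_p=\{x:|x\cdot\nu_p-c_p|\le1\}$, $1\le p\le q$, be slabs with unit normals $\nu_p$. Let $u,f_p,g_p\in C_c^\infty(\R^d)$, with $f_p$ and $g_p$ supported in $\Sigma_p$, and suppose that
\[
-\Delta u-u=F:=\sum_p(f_p+\partial_{\nu_p}g_p).
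\]
Whenever $f_p\ne0$, assume that $u$ vanishes on one of the two hyperplanes bounding $\Sigma_p$. Then
\[
X:=\sup_{|\nu|=1,\ c\in\R}\|\partial_\nu u\|_{L^2(|x\cdot\nu-c|\le1)}\le C\cM,\qquad \cM:=\sum_p\big(\|f_p\|_{H^1}+\|g_p\|_{H^1}\big).
\]
\end{lemma}

\begin{proof}
Fix $\nu$ and $c$, and choose coordinates with $t=x\cdot\nu-c$. Let $\vartheta(t)=\min\{2,\max\{0,t+1\}\}$. Integration by parts gives the Rellich identity
\begin{equation}\label{eq:rellich}
\int_{|t|\le1}|\partial_tu|^2=2\Re\int\vartheta F\,\partial_t\bar u+\int_{|t|\le1}\big(|\nabla_{x'}u|^2-|u|^2\big).
\end{equation}
For $|\xi|>1$, the function $\mathcal Fu(\cdot,\xi)$ has compact support and solves $(-\partial_t^2+s^2)\mathcal Fu=\mathcal FF$. Hence
\[
s\,\mathcal Fu(t_0,\xi)=\frac12\int e^{-s|t-t_0|}\mathcal FF(t,\xi)\,dt .
\]
Frequencies $|\xi|\le1$ make a nonpositive contribution to the last integral in \eqref{eq:rellich}. Lemma~\ref{lem:evan}, applied to each term of $F$, therefore bounds that integral from above by $C\cM^2$.

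For the terms $g_p$, two integrations by parts give
\[
\int\vartheta\,\partial_{\nu_p}g_p\,\partial_t\bar u=\int\partial_t(\vartheta g_p)\,\partial_{\nu_p}\bar u-(\nu\cdot\nu_p)\int\vartheta'g_p\,\partial_t\bar u .
\]
The first integral on the right is over $\Sigma_p$ and the second is over $|t|\le1$. Both are at most $C\|g_p\|_{H^1}X$. If $f_p\ne0$, Poincar\'e's inequality in the direction $\nu_p$ gives $\|u\|_{L^2(\Sigma_p)}\le2X$. Thus
\[
\Big|\int\vartheta f_p\,\partial_t\bar u\Big|=\Big|\int\partial_t(\vartheta f_p)\,\bar u\Big|\le C\|f_p\|_{H^1}X .
\]
Taking the supremum in \eqref{eq:rellich} yields $X^2\le C\cM X+C\cM^2$. Since $X$ is finite, the lemma follows.
\end{proof}

\end{document}
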